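# A short proof of the optimality of the most B-robust S-estimator

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Breakdown point; B-robustness; discriminant analysis; influence function; Neyman–Pearson lemma; S-estimators.

*AMS subject classifications:* Primary 62G35; secondary 62H30.

## ABSTRACT

Croux & Dehon (2001) found the S-estimator that minimizes the gross-error sensitivity of the error rate of Fisher's rule, subject to a lower bound on the breakdown point. Their setting, kept here, is that of two normal populations with a common covariance matrix, with the standard formulas for the influence function and the breakdown point applied to piecewise continuous score functions. This note gives a short proof of their theorem, in every dimension and for every breakdown bound between 0 and 1/2. A change of variable shows that a certain ratio is increasing, and one integration then compares the optimal estimator with any competitor. When the prior probabilities are unequal, the argument also shows that the optimum is unique.

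## RÉSUMÉ

Croux & Dehon (2001) ont déterminé le S-estimateur qui minimise la sensibilité aux erreurs grossières du taux d'erreur de la règle de Fisher, sous une contrainte sur le point de rupture. Nous donnons une preuve courte de leur théorème dans le même cadre : deux populations normales de même covariance, et les formules usuelles de la fonction d'influence et du point de rupture appliquées à des fonctions score continues par morceaux. Si les probabilités a priori sont inégales, la preuve établit aussi l'unicité de l'optimum.

## 1. INTRODUCTION

Consider two populations $\wp_1$ and $\wp_2$ in $\mathbb R^p$, $p\ge1$, with distributions $H_j=N(\mu_j,\Sigma)$, where $\mu_1\neq\mu_2$ and $\Sigma$ is positive definite. A training sample provides location estimates $T_1,T_2$ and a pooled scatter estimate $C_P$, which is the average of the two group scatter estimates weighted by the group proportions. Fisher's rule allocates $x$ to $\wp_1$ when

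$$
(T_1-T_2)^tC_P^{-1}\Big(x-\frac{T_1+T_2}{2}\Big)>0,\tag{1}
$$

and to $\wp_2$ otherwise.

To protect the rule against outliers, one may use S-estimators in each group (Davies 1987; Rousseeuw & Leroy 1987). Write $d^2_{t,C}(x)=(x-t)^tC^{-1}(x-t)$, and let $R$ have the $\chi_p$ distribution. The S-functional at a distribution $F$ is the pair $(T,C)$ with the smallest $\det C$ among those satisfying

$$
E_F\,\rho\{d_{T,C}(X)\}=b,\qquad\text{where } b=E\rho(R).
$$

The loss is $\rho(u)=\int_0^{|u|}\psi(r)\,dr$, and we assume that

**(Ψ)** $\psi:(0,\infty)\to[0,\infty)$ is left continuous, has finitely many discontinuities, and is not identically zero.

It is understood that $b$ and $E[R\psi(R)]$ are finite, which is automatic for bounded $\psi$.

Theorem 1 of Croux & Dehon (2001) states that, among S-estimators whose breakdown point reaches a prescribed level, a truncated absolute value loss minimizes the maximal influence of an outlier on the classification error. Following Hössjer (1992), they write the breakdown restriction as a linear condition on $\psi$. They then distinguish cases according to the support of $\psi$, and rule out a competitor with a long support by modifying it in three stages. One stage depends on an inequality involving $\chi_p$ quantiles whose verification is omitted. We know of no other proof. In related work, Croux, Dehon & Yadine (2011) optimize efficiency under a breakdown restriction, and Croux, Filzmoser & Joossens (2008) study the second-order influence on the error rate.

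We keep the linear form of the restriction and replace the rest of the argument by a direct comparison. The comparison is the classical one from the lemma of Neyman & Pearson (1933), also known as the bathtub principle (Lieb & Loss 2001, Theorem 1.14). It applies because the ratio of the constraint weight to the objective weight is increasing. The two facts behind this monotonicity are familiar in reliability theory; one of them is the increasing generalized failure rate property (see Lariviere 2006). Our contribution is to observe that they settle the problem. We prove both the monotonicity and the comparison in full, and assume no lemma or proposition of Croux & Dehon (2001).

Section 2 gives the sensitivity of the classification error, Section 3 contains the theorem, and Section 4 concludes. The proofs are in the Appendix.

## 2. SENSITIVITY OF THE CLASSIFICATION ERROR

Let $G$ be the distribution function of $R$ and $f(r)\propto r^{p-1}e^{-r^2/2}$ its density. Put

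$$
\xi(r)=rf(r),\qquad B(\psi)=\int_0^\infty\psi(r)\xi(r)\,dr=E[R\psi(R)].
$$

Under (Ψ) we have $B(\psi)>0$.

We take the following standard description of S-functionals as our starting point. They are affine equivariant and Fisher consistent at normal distributions, where they possess an influence function. Its location part is (Lopuhaä 1989)

$$
IF(x,T,N(\mu,\Sigma))=\frac{p\,\psi(d)}{B(\psi)}\,\frac{x-\mu}{d},\qquad d=d_{\mu,\Sigma}(x),\tag{2}
$$

with value zero at $x=\mu$. The breakdown point is (Davies 1987; Lopuhaä & Rousseeuw 1991)

$$
\varepsilon^*(\psi)=\min\Big\{\frac b{\rho(\infty)},\,1-\frac b{\rho(\infty)}\Big\},\tag{3}
$$

which is zero for unbounded $\rho$. These references impose regularity conditions on $\rho$. The theorem of Croux & Dehon is formulated by applying (2) and (3) throughout the class (Ψ). We adopt the same convention: for nonregular losses, these formulas and the resulting expression (5) below serve as definitions.

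Suppose that the training data follow $H_0=p_1H_1+p_2H_2$, with $p_1,p_2>0$, and that the data to be classified follow $H=\pi_1H_1+\pi_2H_2$. Replace $H_0$ by $(1-s)H_0+s\delta_{x_0}$, where the point mass $\delta_{x_0}$ carries the label $\wp_j$. Let $\mathrm{TPM}_s$ be the total probability of misclassification under $H$ of the resulting rule (1). Its right derivative at $s=0$ is denoted by $IF(x_0,\mathrm{TPM},H)$. Write $\Delta=d_{\mu_1,\Sigma}(\mu_2)$, and let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 1.** *Let $(T,C)$ be affine equivariant and Fisher consistent at normal distributions, with an influence function there. For $x_0$ labelled $\wp_j$,*

$$
IF(x_0,\mathrm{TPM},H)=\frac{(\pi_1-\pi_2)\,\phi(\Delta/2)}{2p_j\Delta}\,(\mu_1-\mu_2)^t\Sigma^{-1}IF(x_0,T,H_j).\tag{4}
$$

The gross-error sensitivity $\gamma^*(\psi,H)$ is the supremum of (4) over $x_0$ and $j$. Insert (2) in (4). By the Cauchy–Schwarz inequality, the factor $(\mu_1-\mu_2)^t\Sigma^{-1}(x_0-\mu_j)/(\Delta d)$ lies in $[-1,1]$. For every $d>0$, it takes both extreme values on the line through $\mu_1$ and $\mu_2$. Hence

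$$
\gamma^*(\psi,H)=K\,\frac{\sup\psi}{B(\psi)},\qquad K=\frac{p\,|\pi_1-\pi_2|\,\phi(\Delta/2)}{2\min(p_1,p_2)},\tag{5}
$$

with $\gamma^*(\psi,H)=0$ for every $\psi$ when $\pi_1=\pi_2$. This agrees with the expression of Croux & Dehon (2001, Section 4) up to a positive factor free of $\psi$, which does not affect comparisons between estimators. In particular, their formulas omit the factor $1/p_j$, which converts contamination of the whole sample into contamination of one group.

## 3. THE MOST B-ROBUST S-ESTIMATOR

Fix a required breakdown point $0<\varepsilon\le1/2$, and put $G_\varepsilon(r)=G(r)-(1-\varepsilon)$. This function increases strictly from $\varepsilon-1<0$ to $\varepsilon>0$. Its integral from the origin therefore first decreases and then increases to infinity. So there is exactly one $c>0$ such that

$$
\int_0^cG_\varepsilon(r)\,dr=0,\qquad\text{and this } c \text{ satisfies } G_\varepsilon(c)>0.\tag{6}
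$$

For $\varepsilon=0$, set $c=\infty$. The candidate for the optimum is

$$
\psi^*(r)=I(r\le c),\qquad\text{with loss }\rho^*(u)=\min(|u|,c).
$$

Beyond formula (5), the proof needs one property of the normal model.

**Lemma 1.** *For $0<\varepsilon<1$, the ratio $q=G_\varepsilon/\xi$ is strictly increasing on $(0,\infty)$.*

**Theorem 1** (Croux & Dehon 2001). *In the two-group normal model above, let $0\le\varepsilon\le1/2$, and let the breakdown point and the sensitivity be given by (3) and (5). Then $\varepsilon^*(\psi^*)=\varepsilon$, and every $\psi$ satisfying (Ψ) with $\varepsilon^*(\psi)\ge\varepsilon$ has*

$$
\gamma^*(\psi,H)\ge\gamma^*(\psi^*,H).
$$

*If $\pi_1\ne\pi_2$, equality holds only when $\psi$ is a positive multiple of $\psi^*$.*

The last assertion is not part of the original statement, but comes from the same calculation. By (2), the gross-error sensitivity of the location functional at $N(0,I_p)$ is $p\sup\psi/B(\psi)$. Thus $\psi^*$ also gives the most B-robust location S-estimator under the same restriction, as Croux & Dehon noted.

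## 4. CONCLUSION

Once $\psi$ is scaled to have supremum one, the problem is to maximize $\int\psi\xi$ subject to $\int\psi G_\varepsilon\le0$. Mass placed at radius $r$ costs $q(r)$ per unit of gain. This cost increases with $r$, so the best choice fills the interval from the origin until the constraint binds.

The proof compares $\psi^*$ with each competitor directly. It needs no prior knowledge that an optimum exists, no modification of the competitor, and no estimate of $\chi_p$ quantiles. Only the inequality $b\ge\varepsilon\rho(\infty)$ is used, so the other half of the breakdown restriction is inactive.

## APPENDIX

*Proof of Proposition 1.* By affine equivariance, we may take $\Sigma=I_p$ and $\mu_1=-\mu_2=\Delta e/2$, with $e$ a unit vector. Write the contaminated rule (1) as $n_s^t(x-m_s)>0$, where $\|n_s\|=1$ and $m_s=(T_1+T_2)/2$. Then

$$
\mathrm{TPM}_s=\pi_1\Phi\Big(n_s^tm_s-\frac\Delta2\,n_s^te\Big)+\pi_2\Phi\Big(-n_s^tm_s-\frac\Delta2\,n_s^te\Big).
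$$

Fisher consistency gives $n_0=e$ and $m_0=0$. Since $(T,C)$ has an influence function, $n_s$ and $m_s$ have right derivatives $\dot n$ and $\dot m$ at zero. Differentiating $\|n_s\|^2=1$ gives $\dot n^te=0$. The derivative of $\mathrm{TPM}_s$ at zero is therefore $(\pi_1-\pi_2)\phi(\Delta/2)\,e^t\dot m$.

The contaminated fraction of group $j$ is $s/\{(1-s)p_j+s\}$, whose derivative at zero is $1/p_j$. The distribution of the other group is unchanged. Thus $\dot m=IF(x_0,T,H_j)/(2p_j)$, which gives (4). $\square$

*Proof of Lemma 1.* We have

$$
G_\varepsilon(r)=\varepsilon\int_0^rf(t)\,dt-(1-\varepsilon)\int_r^\infty f(t)\,dt.
$$

Substituting $t=ru$ and dividing by $\xi(r)=rf(r)$ yields

$$
q(r)=\varepsilon\int_0^1u^{p-1}e^{(1-u^2)r^2/2}\,du-(1-\varepsilon)\int_1^\infty u^{p-1}e^{(1-u^2)r^2/2}\,du.
$$

The integrand increases strictly with $r$ when $u<1$, and decreases strictly when $u>1$. $\square$

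*Proof of Theorem 1.* Unmarked integrals are over $(0,\infty)$. If $\rho(\infty)=\int\psi$ is finite, Tonelli's theorem gives $b=\int\psi(1-G)$, so that

$$
\int\psi\,G_\varepsilon=\varepsilon\rho(\infty)-b.\tag{7}
$$

For $\varepsilon>0$, equations (6) and (7) show that $\psi^*$ has $b/\rho^*(\infty)=\varepsilon$, whence $\varepsilon^*(\psi^*)=\varepsilon$. For $\varepsilon=0$, the same equality holds because $\rho^*$ is unbounded.

By (5), there is nothing more to prove if $\pi_1=\pi_2$ or if $\psi$ is unbounded. Otherwise, rescale $\psi$ so that $\sup\psi=1$, which changes neither (3) nor (5). We must show that $B(\psi)\le B(\psi^*)$, with equality only for $\psi=\psi^*$. For $\varepsilon=0$, this follows from $\psi\le1=\psi^*$ and left continuity.

Let $\varepsilon>0$. By (3), $\rho$ is bounded and $b\ge\varepsilon\rho(\infty)$, so (7) gives $\int\psi G_\varepsilon\le0$. Since $0\le\psi\le1$ and $q$ is increasing, the functions $\psi^*-\psi$ and $q(c)-q$ are both nonnegative on $(0,c]$ and both nonpositive on $(c,\infty)$. Using $q\xi=G_\varepsilon$ and $\int\psi^*G_\varepsilon=0$, we obtain

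$$
\begin{aligned}
0&\le\int(\psi^*-\psi)\{q(c)-q\}\,\xi\\
&=q(c)\{B(\psi^*)-B(\psi)\}+\int\psi\,G_\varepsilon\\
&\le q(c)\{B(\psi^*)-B(\psi)\}.
\end{aligned}\tag{8}
$$

All these integrals converge, because $\psi$ and $\psi^*$ are integrable while $\xi$ and $G_\varepsilon$ are bounded. By (6), $q(c)>0$, and so $B(\psi)\le B(\psi^*)$.

If equality holds, the first integral in (8) vanishes. As $q(r)\ne q(c)$ for $r\ne c$, this forces $\psi=\psi^*$ almost everywhere, and hence everywhere by left continuity. $\square$
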